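# Evaluating Monadic inf-Datalog with one counter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Foustoucos and Guessarian state that a Monadic inf-Datalog program with $I$ IDBs, arranged in a fixed number $k$ of alternating blocks, can be evaluated on a database with $n$ elements in time $O((n+1)^k\times I)$ and space $O(n\times I)$. Their unit of time is one evaluation of the rules of one IDB. We replace their nested loops by a single countdown, proved correct by one invariant. It uses space $O(n\times I)$ and

1. fewer than $I\times\prod_i(nm_i+1)$ time units, where the $m_i$ are the block sizes, which gives the stated bound for blocks of bounded size;

2. at most $(n+1)^k\times I$ time units for all block sizes, provided that rules unfolded in advance are also charged one unit per IDB.

Some such proviso is necessary. With a constant independent of $I$, the stated time bound is false for deterministic algorithms that consult the database only through the program's own rules and lookups of single facts.

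## 1 Introduction

To check a formula of the modal $\mu$-calculus on a finite structure is to evaluate nested least and greatest fixed points. Inf-Datalog [8] expresses this task as query evaluation: the structure becomes a database, and the formula becomes a monadic program in which some predicates denote greatest fixed points. Upper bounds for such programs therefore carry over to model checking.

The main result of Foustoucos and Guessarian [6, Theorem 4] concerns programs with $I$ mutually recursive intensional predicates (IDBs) and $k-1$ alternations, for fixed $k$. It asserts that all their queries can be answered on an $n$-element database in time $O((n+1)^k\times I)$ and space $O(n\times I)$. The proof adapts the nested iteration of [1]. It treats the case $I=k$ with $k$ nested loops, adds a round to each outer loop to refresh the inner values, sums the costs, and then passes to larger blocks. (Our remarks concern the text of [6]; see [7] for a later journal treatment.)

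Here we use one loop that counts down to zero. Its control never inspects the relations being computed. One invariant proves it correct for all block sizes and both kinds of fixed point, and the number of iterations is the initial value of the counter. The only fact about fixed points that we need is that a monotone map on the subsets of an $h$-element set reaches its least and greatest fixed points in $h$ iterations. The approximants we compute are the classical ones, and such counters occur in [4, 12]. What we simplify is the proof.

The dependence on $I$ needs a correction. A block of $m$ IDBs can require $nm$ rounds, whereas [6] allows it at most $n+1$. We show that no deterministic algorithm using only the program's own rules and lookups of facts meets the stated bound for all block sizes (Proposition 6). We obtain that bound for all block sizes by extending the unit cost of [6] to unfolded rules (Theorem 3).

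## 2 Definitions

We consider Datalog programs whose IDBs have arity at most one, with negation applied only to database predicates (EDBs). Variables range over the domain of a database $D$ with $n\ge1$ elements. In inf-Datalog, an IDB *tagged* with an overline denotes a greatest fixed point, and an untagged IDB denotes a least fixed point.

The order of evaluation divides mutually recursive IDBs into *blocks* $1,\dots,k$, alternately tagged and untagged, with block 1 innermost. Block $i$ has $m_i\ge 1$ IDBs, hence at most $h_i=nm_i$ ground facts, and $I=m_1+\dots+m_k$.

A *state* is a tuple $X=(X_1,\dots,X_k)$, where $X_i$ is a set of ground facts of block $i$. We write $X_{>i}$ for $(X_{i+1},\dots,X_k)$. The *initial value* $e_i$ is the empty set if block $i$ is untagged, and the set of all its ground facts if it is tagged. Let $T_i(X)$ be the set of facts of block $i$ obtained from $D$ and $X$ by one application of a rule. Each $T_i$ is monotone.

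We recall the usual nested semantics, which gives the value $F_i$ of block $i$ as a function of the later blocks.

**Definition 1** Call a state $X$ *solved at $j$* if $X_j=F_j(X_{>j})$. Suppose $F_1,\dots,F_{i-1}$ have been defined. Given $Y$ and $Z$, exactly one state $X$ with $X_i=Y$ and $X_{>i}=Z$ is solved at every $j<i$: fill in $X_{i-1},\dots,X_1$ in turn. For this state put
$$G_{i,Z}(Y)=T_i(X).$$
Then $F_i(Z)$ is the least fixed point of $G_{i,Z}$ if block $i$ is untagged, and the greatest if it is tagged. The *answer* to the program is the unique state solved at every $i$. It lists the answers to all $I$ queries.

These fixed points exist, and
$$G_{i,Z}^{\,h_i}(e_i)=F_i(Z)\qquad\text{for every } Z. \tag{1}$$
Indeed, if $F_1,\dots,F_{i-1}$ are monotone, then $G_{i,Z}(Y)$ is monotone in $Y$ and $Z$. Its iterates from $\emptyset$ increase, lie inside every fixed point, and can grow at most $h_i$ times. The tagged case is dual. This gives (1), which shows in turn that $F_i$ is monotone.

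**Definition 2** A *step* evaluates a finite set of rules with a common head predicate, once, on $D$ and a state. It costs one time unit, whatever the number and length of the rules. The step is *basic* if it uses exactly the rules of the given program with that head. *Space* is the number of bits stored between steps, excluding the database and the program text.

The time counted in the proof of [6, Theorem 4] is the number of basic steps. Allowing other steps is our extension of that measure.

## 3 Complexity of evaluation

**Theorem 3** *Let $P$ be a Monadic inf-Datalog program with $I$ IDBs in blocks of sizes $m_1,\dots,m_k$, and let $D$ have $n$ elements. All queries of $P$ can be computed in space $O(n\times I)$ within either of the following time bounds.*

*(a) Fewer than $I\times\prod_{i=1}^k(nm_i+1)$ basic steps. This bound equals $(n+1)^k\times I$ when $I=k$, and is $O((n+1)^k\times I)$ for fixed $k$ and blocks of bounded size.*

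*(b) At most $(n+1)^k\times I$ steps, for arbitrary block sizes, using unfolded rules and a finite table prepared from $P$ alone. The preparation is not charged, and its result counts as program text.*

*Proof.* Start with $X=(e_1,\dots,e_k)$ and $r=(h_1,\dots,h_k)$. While $r\neq(0,\dots,0)$, take the least $i$ with $r_i>0$ and make the following *move at level $i$*:
$$
\begin{aligned}
X&:=(e_1,\dots,e_{i-1},\ T_i(X),\ X_{i+1},\dots,X_k),\\
r&:=(h_1,\dots,h_{i-1},\ r_i-1,\ r_{i+1},\dots,r_k).
\end{aligned}
$$
The invariant says that $r_j$ further iterations would bring block $j$ to its fixed point:
$$G_{j,X_{>j}}^{\,r_j}(X_j)=F_j(X_{>j})\qquad (j=1,\dots,k). \tag{2}$$
In particular, $X$ is solved at $j$ whenever $r_j=0$. Initially (2) is an instance of (1). Consider a move at level $i$.

- For $j>i$, nothing in (2) changes.
- For $j<i$, (2) again becomes an instance of (1).
- For $j=i$, all earlier digits of $r$ were zero, so $X$ was solved at every level below $i$. Thus $T_i(X)=G_{i,X_{>i}}(X_i)$ by definition. The move applies this map once and lowers its exponent by one, which preserves (2).

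When the loop stops, every digit is zero, so $X$ is the answer.

Read $r$ as a number in mixed radix, with $r_1$ least significant. Each move subtracts one from it. There are therefore exactly $R-1$ moves, where $R=\prod_i(h_i+1)$, and each takes at most $I$ basic steps. The state, a buffer for its new value and the counter each fit in $nI$ bits. Since $nm_i+1\le m_i(n+1)$, we have
$$R\le c\,(n+1)^k,\qquad\text{where } c=m_1\cdots m_k.$$
This proves (a).

For (b), make $c$ moves at a time, with possibly fewer in the last group. A move at level $i$ defines each IDB $\varphi$ from the old state by a set of rules:

- in block $i$, by its rules in $P$;
- in a later block, by $\varphi(x)\leftarrow\varphi(x)$;
- in an earlier block, by no rule if it is untagged, and by a rule with empty body if it is tagged.

Omit $x$ for a nullary IDB. Such definitions compose by *unfolding*: replace each IDB atom, in all possible ways, by a body that defines it, using fresh auxiliary variables. Hence any fixed sequence of moves can be executed in $I$ steps. Prepare these rules for the finitely many sequences of at most $c$ levels. The run then consists of at most $(n+1)^k$ groups of $I$ steps, in the same space as before.

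Selecting the next group does not require simulating its moves. A digit of value at least $c$ cannot reach zero in fewer than $c$ moves, so the levels of the next group depend only on the $2k$ numbers $\min(r_i,c)$ and $\min(h_i,c)$. They can be read from a table that depends only on $P$. Subtracting the length of the group from $r$ takes $O(k)$ arithmetic operations. ∎

The closest earlier construction that we know is that of Bruse, Falk and Lange [4] for parity games. Their algorithm tests for stabilization and records its progress in a lexicographic counter, which serves to bound the time and to extract strategies. They refer its correctness to the general $\mu$-calculus algorithm. Their auxiliary pay-off game has the same rule of decrementing one digit and restoring the lower ones, and the idea of indexing approximants by tuples goes back to the signatures of Streett and Emerson [12]. Van Dijk and Rubbens [5] give a single loop with stabilization tests and prove it correct by constructing winning strategies.

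In the proof above, the counter drives the loop and also certifies the result. No stabilization test, strategy, recursive correctness lemma or cost recurrence is needed. The grouping in (b) is the linear speed-up idea of Hartmanis and Stearns [9]. It stays within Datalog because the sequence of levels is independent of the facts in $D$.

**Example 4** The following program finds the nodes from which some path visits $p$ infinitely often. Block 1 is $\{\theta\}$ and block 2 is $\{\overline\varphi\}$.
$$
\begin{aligned}
\theta(x)&\leftarrow suc(x,y),\,p(y),\,\overline\varphi(y)\\
\theta(x)&\leftarrow suc(x,y),\,\theta(y)\\
\overline\varphi(x)&\leftarrow\theta(x)
\end{aligned}
$$
On the database with facts $suc(a,a)$, $suc(a,b)$, $p(b)$, the run has eight moves.

| $r_2r_1$ | 22 | 21 | 20 | 12 | 11 | 10 | 02 | 01 | 00 |
|---|---|---|---|---|---|---|---|---|---|
| $\theta$ | ∅ | $a$ | $a$ | ∅ | ∅ | ∅ | ∅ | ∅ | ∅ |
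| $\overline\varphi$ | $a,b$ | $a,b$ | $a,b$ | $a$ | $a$ | $a$ | ∅ | ∅ | ∅ |

The next example and proposition are not used in the proof of Theorem 3. They explain why it has two parts. First, the loop bounds of [6] are too small for blocks with several IDBs.

**Example 5** Take the blocks $\{\varphi_1,\varphi_2\}$ and $\{\overline\psi\}$, with rules
$$\varphi_1(x)\leftarrow\varphi_2(x),\qquad \varphi_2(x)\leftarrow p(x),\overline\psi(x),\qquad \overline\psi(x)\leftarrow\varphi_1(x).$$
On a one-element database satisfying $p$, all three IDBs are true. Algorithm1 of [6] makes only $n=1$ pass through the inner block, which leaves $\varphi_1$ empty. It then empties $\overline\psi$, and finally returns three empty relations.

Second, no other choice of basic steps achieves the stated bound.

**Proposition 6** *Let $n,k,m\ge1$ and $I=m+k-1$. There is a monadic program with $I$ mutually recursive IDBs in $k$ blocks that has the following property. Suppose a deterministic algorithm computes its answer on every $n$-element database, and accesses the database only by basic steps, on states of its choice, and by lookups of single EDB facts. Then it makes at least $\frac1n\log_2(m!)$ accesses on some such database. For fixed $n$ and $k$, this is $\Omega(I\log I)$.*

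*Proof.* Block 1 consists of untagged IDBs $\varphi_1,\dots,\varphi_m$. Each of $\varphi_{m+1},\dots,\varphi_I$ forms its own block, with alternating tags. For every $j\le I$ and every $A\subseteq\{1,\dots,I\}$, take a unary EDB $p_{j,A}$ and the rule
$$\varphi_j(x)\leftarrow p_{j,A}(x),\ \bigwedge_{a\in A}\varphi_a(x).$$

Let $\prec$ be a linear order on $M=\{1,\dots,m\}$, and let $A_j$ be the set of predecessors of $j$. In the database $D_\prec$, let $p_{j,A}$ hold everywhere if $j\in M$ and $A_j\subseteq A\subseteq M$, and nowhere otherwise. Then $\varphi_1,\dots,\varphi_m$ hold everywhere, since they can be derived in the order $\prec$.

For $j\in M$, obtain $D_\prec^j$ by emptying $p_{j,A_j}$. In this database the derivation stops after the predecessors of $j$, so $\varphi_j$ is empty.

In all these databases, a basic step for $l\notin M$ returns nothing. For $l\in M$, the sets $A$ for which $p_{l,A}$ holds are closed under taking supersets within $M$. Hence a basic step yields $\varphi_l(x)$ exactly when $p_{l,B}$ holds, where $B$ is the set of $a\in M$ such that $\varphi_a(x)$ is in the chosen state. Every access can therefore be simulated by at most $n$ questions of the form "does $p_{l,B}$ hold?". This turns the algorithm into a binary decision tree.

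On $D_\prec$ the tree must ask about $p_{j,A_j}$ for every $j\in M$, since otherwise it would give the same answer on $D_\prec^j$. If an order $\prec'$ leads to the same leaf, the positive replies to these questions show that its predecessor sets satisfy $A'_j\subseteq A_j$ for all $j$. Both orders are linear, so they are equal. Thus the $m!$ orders reach distinct leaves, and one of these leaves has depth at least $\log_2(m!)$. ∎

Finally, Theorem 3 extends to programs whose IDBs are not all mutually recursive.

**Corollary 7** *Let $P$ be a Monadic inf-Datalog program with $I$ IDBs, in which each strongly connected component of the dependency graph has at most $k$ blocks. On an $n$-element database, its queries can be computed in space $O(n\times I)$ with at most $(nI+1)^k-1$ moves, each of at most $I$ basic steps. For a stratified program, that is, for $k=1$, this gives $n\times I$ moves.*

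*Proof.* Evaluate the components in dependency order, treating completed ones as EDBs. A component with $s$ IDBs takes at most $(ns+1)^k-1$ moves. This polynomial in $s$ has nonnegative coefficients and no constant term, so its sum over the components is at most its value at $I$. ∎

The translations of [8] turn a modal $\mu$-calculus formula $f$ into a monadic program with at most $|f|$ IDBs, which is stratified when $f$ is alternation-free. Corollary 7 therefore applies to model checking with $|f|$ in place of $I$.

## 4 Conclusion

One countdown and the invariant (2) suffice to evaluate Monadic inf-Datalog in linear space. They give the time bound of [6] in its original measure for blocks of bounded size, and for all blocks when unfolded rules also have unit cost. The second statement does not give linear program complexity in ordinary running time, because unfolded rules can be very large. Likewise, the program in Proposition 6 has exponentially many rules, so that lower bound concerns the number of IDBs and not the length of the program.

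More elaborate algorithms need fewer evaluations when $k$ is large. For $k$ nested fixed points over the subsets of an $N$-element set, about $N^{k/2}$ evaluations of the whole operator suffice [3], and so do quasi-polynomially many [2]. Jha and Chalasani [10] obtain $O(N^2\log(Nk+2))$ evaluations, with exponential work between them. Parys [11] gives a lower bound of $\Omega(N^2/\log N)$ evaluations for one alternation in this black-box model. None of these results is used above.
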